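# Unsplittable Flow on a Path: From the Game to a Compact LP with Gap 1 + ε

Claude

*Autonomous unpublished manuscript*

**Abstract**

In unsplittable flow on a path (UFP) we select a most profitable set of tasks, each with a subpath and a demand, without exceeding any edge capacity. Grandoni, Mömke, and Wiese [SODA 2022] modeled UFP as a game for one player, in which the demand of each selected small task is randomly rounded to a large value or to zero. The player sees the outcomes and can use them to select an infeasible set. The known analysis recovers about an $\frac{e+1}{e+2}$-fraction of her expected profit.

The rules of this game do not mention profits. We ask which polytope they describe, that is, which vectors of selection probabilities the player can achieve. We prove that, for sufficiently fine rounding and with a small increase of the capacities, every strategy can be converted into a feasible solution at a loss of a factor $1+\varepsilon$ in expectation. For a recursive variant of the game, no increase of the capacities is needed.

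As a consequence, every UFP instance with $n$ tasks has an LP relaxation of size $n^{\mathrm{poly}(1/\varepsilon)}$ whose integrality gap is at most $1+\varepsilon$ for all nonnegative profits simultaneously. Although UFP admits a PTAS, the best previous gap that we know for a polynomial-size LP is $7+\varepsilon$. We also show, without complexity assumptions, that for small $\varepsilon$ some instances require size $n^{\Omega(\varepsilon^{-1/4})}$.

## 1 Introduction

An instance of unsplittable flow on a path (UFP) consists of a path $G=(V,E)$ with capacities $u(e)\in\mathbb N_0$ and a set $T$ of $n$ tasks. Task $i$ has a subpath $P(i)$, a demand $d(i)\in\mathbb N$, and a profit $w(i)\ge 0$. We write $T_e$ for the tasks that use edge $e$, and we extend $d$ and $w$ additively to sets. A set $S\subseteq T$ is *feasible* if $d(S\cap T_e)\le u(e)$ for all $e$. We seek a feasible set of maximum profit, and we denote this profit by $\mathrm{opt}$. If the edges are time slots, this is the problem of admitting jobs that share a resource whose supply varies over time.

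The approximability of UFP is well understood. A QPTAS [BCES06, BGK+15] and polynomial time algorithms with ratios $7+\varepsilon$ [BSW14], $2+\varepsilon$ [AGLW14], $5/3+\varepsilon$ [GMWZ18], and $1+\frac1{e+1}+\varepsilon$ [GMW22a] were followed by a PTAS [GMW22b].

Much less is known about the *UFP polytope* $\mathcal P$, the convex hull of the incidence vectors of the feasible sets. The natural LP is nearly exact for small tasks [CMS07], but has gap $\Omega(n)$ in general [CCGK07]. Anagnostopoulos, Grandoni, Leonardi, and Wiese [AGLW13] gave a polynomial-size extended formulation with gap $7+\varepsilon$, which to our knowledge has not been improved. For a single edge, that is, for knapsack, Bienstock [Bie08] achieved gap $1+\varepsilon$. For general packing problems, recent formulations approximate Gomory closures of fixed rank [EFRW26], rather than the integer hull. A PTAS does not by itself provide a small LP, since it may inspect the profits before building its state space.

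Our starting point is the *UFP-game* of Grandoni, Mömke, and Wiese [GMW22a]. A player scans the tasks from left to right. After she selects a small task, a coin replaces its demand by a large value or by zero, preserving the mean. Only the rounded demands have to fit. She can therefore forget the tasks that were rounded down, and the game has polynomially many states. Her selection may be infeasible, and the conversion to a feasible solution in [GMW22a] loses a constant factor. That paper leaves open whether this loss is necessary.

We look at a different feature of the game: its states and rules are independent of the profits. The vectors $(\Pr[i\text{ is selected}])_{i\in T}$ of all randomized strategies thus form one polytope, which has a polynomial-size extended formulation. *How far is this polytope from $\mathcal P$?*

### 1.1 Our Contribution

We show that, for a suitable version of the game, the two polytopes agree up to a factor $1+\varepsilon$ in every nonnegative direction. This gives our main result.

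**THEOREM 1.** *For every $\varepsilon>0$ and every UFP instance there is an LP with $n^{\mathrm{poly}(1/\varepsilon)}$ variables and constraints, independent of the profits, whose projection $\mathcal Q\subseteq\mathbb R^T$ satisfies*
$$\mathcal P\subseteq\mathcal Q\subseteq(1+\varepsilon)\mathcal P .$$
*For fixed $\varepsilon$, the LP can be constructed in polynomial time. Given nonnegative profits, any of its solutions can be rounded in polynomial time to a feasible set, losing at most a factor $1+\varepsilon$ in expectation.*

The theorem needs no resource augmentation and no assumption on demands or capacities. Its proof has two parts.

**Luck Does Not Pay.** We first study the following *plain game*. Fix a number $g>0$ and a set $T_S$ of *small* tasks, each of demand at most $\varepsilon g$. The tasks of $T$ are presented in the order of their first edges. A selected small task receives the rounded demand $g$ with probability $d(i)/g$, and $0$ otherwise. Other selected tasks keep their demands. The only rule is that the rounded demands must respect the capacities with probability one. We write $\mathrm{play}$ for the expected profit of a strategy, and $u_{\max},u_{\min}$ for the extreme capacities.

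**THEOREM 2.** *There is an absolute constant $c$ such that the following holds whenever $\varepsilon,\delta\in(0,1/4]$ and $g\le(\varepsilon\delta)^c u_{\max}$. From one run of any strategy for the plain game, one can compute in polynomial time a set of tasks that respects the capacities $u(e)+\delta u_{\max}$ and has expected profit at least $\mathrm{play}/(1+4\varepsilon)$.*

The game of [GMW22a, Section 3] is a plain game with additional rules. Hence the constant-factor loss in its analysis can be avoided, at the price of doubling the resource augmentation (see Remark 1).

Theorem 2 does not follow from concentration alone. Suppose that the player selects a task ending in the middle of some range. She continues in the right half of the range if the task is rounded up, and in the left half otherwise. Then all rounded up tasks end before all rounded down tasks, and some heavily loaded edge looks empty. This is the attack on random sampling described by Ben-Eliezer and Yogev [BY20]. Their general remedy, a union bound over all ranges, would require remembering logarithmically many tasks.

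We show that the attack needs a large supply of similar tasks inside a selected task. If this supply exists, we replace the selected task by unused tasks from it. If it does not, then the left-to-right order lets us control a whole cluster of similar tasks with a constant expected number of tests. A maximal inequality then combines clusters of all lengths. We take the lengths from a dual LP solution, an idea that we borrow from earlier approximation schemes (cf. [BGK+15, GMW22b]).

**A Game for Arbitrary Capacities.** To remove the resource augmentation, we play in nested phases, one for each order of magnitude of the available slack. This follows the plan of [GMW22a, Appendix C]. Our version needs no boxes, and the player remembers only $\mathrm{poly}(1/\varepsilon)$ tasks. Our repair charges each loss to tasks of the final solution in such a way that the losses do not accumulate over the phases.

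Finally, the exponent in Theorem 1 must be polynomial in $1/\varepsilon$.

**THEOREM 3.** *For every $\varepsilon\in(0,1/19]$ there are UFP instances with arbitrarily large $n$ for which every LP whose projection $\mathcal Q$ satisfies $\mathcal P\subseteq\mathcal Q\subseteq(1+\varepsilon)\mathcal P$ has $n^{\Omega(\varepsilon^{-1/4})}$ inequalities.*

Theorems 2 and 1 are proved in Sections 2 and 3, respectively. Appendix A contains the deferred proofs, and Appendix B proves Theorem 3.

### 1.2 Preliminaries

Throughout the upper bounds, $\varepsilon\le1/4$. The *density* of task $i$ is $\rho(i):=w(i)/d(i)$. We fix an order of the tasks by their first edges, breaking ties arbitrarily. Words such as "prefix" and "later" refer to this order. The following definition contains all that Section 2 needs to know about a player.

**DEFINITION 4.** *Let $0<g\le U$, and let $T'$ be a set of tasks of demand at most $\varepsilon g$. In a $(g,U)$-process on $T'$, the tasks are presented in order. A player decides whether to select each of them, based on the past and on private randomness. After $i$ is selected, a fresh coin sets $d'(i):=g$ with probability $d(i)/g$, and $d'(i):=0$ otherwise. Unselected tasks have $d'(i):=0$. We require that, with probability one, $d'(T'\cap T_e)\le U$ for all $e$.*

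The restriction of a $(g,U)$-process to a fixed subset of $T'$ is again a $(g,U)$-process. So is its remainder after conditioning on the history up to some task. We denote the selected set by $S$, and we define the *error* of $Y\subseteq T'$ as
$$\Delta(Y):=d(S\cap Y)-d'(Y).$$

**LEMMA 5.** *Fix $Y\subseteq T'$ and let $m:=\mathbb E[d(S\cap Y)]$. Then $\mathbb E[\Delta(Y)]=0$ and $\mathbb E[\Delta(Y)^2]\le gm$. For $\lambda>0$, the probability that some prefix of $Y$ has error more than $\lambda$ is at most $gm/\lambda^2$. If the tasks of $Y$ share an edge, then $m\le U$.*

*Proof.* The errors of the single tasks are martingale differences, and the one of task $i$ has variance at most $g\,d(i)\Pr[i\in S]$. This gives the two moments, and Kolmogorov's inequality gives the bound for prefixes. If the tasks share an edge, then $m=\mathbb E[d'(Y)]\le U$. ∎

## 2 Repairing the Player's Selection

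In this section we prove Theorem 2. We distinguish two kinds of small tasks.

**DEFINITION 6.** *A task $i$ is $(g,U)$-dominated if there is a set $C(i)\subseteq T$ of tasks sharing an edge such that $d(C(i))\ge 6U/\varepsilon$, and every $j\in C(i)$ satisfies*
$$P(j)\subseteq P(i),\qquad d(j)\le\varepsilon g,\qquad \rho(j)\ge(1-\varepsilon)\rho(i).$$

We can test this property by trying each edge as the shared edge. When a dominated task is rounded up, we fill the space reserved for it with tasks of $C(i)$. We allow different parameters for different tasks, since Section 3 needs this.

**LEMMA 7.** *Let $R$ be a set of tasks in which each $i$ is $(g_i,U_i)$-dominated, where $g_i\le U_i$. Suppose that for all $i\in R$ and $e\in E$,*
$$\sum_{j\in R\cap T_e:\ U_j\le U_i} g_j\le 2U_i .$$
*Given any $A\subseteq T$, we can compute in polynomial time a set $A'\subseteq T\setminus A$ such that $d(A'\cap T_e)\le\sum_{i\in R\cap T_e}g_i$ for all $e$, and*
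$$(1-\varepsilon)^2\sum_{i\in R}\rho(i)g_i\le w(A')+\varepsilon w(A).$$

*Proof.* Process $R$ by nondecreasing $U_i$. We give each $i$ a set $\Pi_i\subseteq C(i)$ with $g_i/\varepsilon\le d(\Pi_i)\le2g_i/\varepsilon$, disjoint from the earlier sets. This is possible for the following reason. If an earlier $\Pi_j$ meets $C(i)$, then $j$ uses the shared edge of $C(i)$. Hence the earlier sets remove demand at most $4U_i/\varepsilon$ from $C(i)$, and at least $2U_i/\varepsilon$ remains.

If $d(\Pi_i\setminus A)\ge g_i$, we add to $A'$ a subset of $\Pi_i\setminus A$ with demand in $[(1-\varepsilon)g_i,g_i]$. Its profit is at least $(1-\varepsilon)^2\rho(i)g_i$. Otherwise $d(\Pi_i\cap A)\ge(1-\varepsilon)g_i/\varepsilon$, and so $\varepsilon w(\Pi_i\cap A)\ge(1-\varepsilon)^2\rho(i)g_i$. Summing over the disjoint sets $\Pi_i$ proves the lemma. ∎

For the other tasks it suffices to delete some of them and to add one fixed set of small load.

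**LEMMA 8.** *There is an absolute integer constant $c\ge2$ with the following property. Let $\delta\in(0,1/4]$ and $g\le(\varepsilon\delta)^cU$. Consider a $(g,U)$-process on a set $T'$ that contains no $(g,U)$-dominated task. In polynomial time we can compute a set $F\subseteq T'$ before the process starts, and a set $K\subseteq S$ after it ends, such that*

1. *$d((F\cup K)\cap T_e)\le d'(T'\cap T_e)+\delta U$ for every edge $e$, and*
2. *$\mathbb E[w(S\setminus(F\cup K))]\le\varepsilon w(F)$.*

*Proof of Theorem 2.* Let $U:=u_{\max}$. The strategy induces a $(g,U)$-process on $T_S$. Apply Lemma 8 to the undominated tasks of $T_S$. Let $A$ consist of $F$, $K$, and the selected tasks outside $T_S$. Apply Lemma 7 to $A$ and the set $R$ of dominated tasks that were rounded up. On each edge, the demand of $A\cup A'$ exceeds the player's rounded demand by at most $\delta U$.

The expected profit of the selected dominated small tasks equals $\mathbb E[\sum_{i\in R}\rho(i)d'(i)]$. The other selected tasks have expected profit at most $\mathbb E[w(A)]+\varepsilon w(F)$. Since $F\subseteq A$, we obtain
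$$\mathrm{play}\le(1+\varepsilon)\mathbb E[w(A)]+\frac{\mathbb E[w(A')+\varepsilon w(A)]}{(1-\varepsilon)^2}\le(1+4\varepsilon)\,\mathbb E[w(A\cup A')].\tag{2.1}$$
∎

**REMARK 1.** In [GMW22a, Section 3], the ratio $u_{\max}/u_{\min}$ is bounded, small tasks have unit demand, and $g=\varepsilon'b$ with $b=\lfloor\delta^4u_{\min}\rfloor$. The rules there imply that the rounded demands respect $(1+\delta)u$. Apply Theorem 2 to these capacities, with $\delta u_{\min}/((1+\delta)u_{\max})$ in place of $\delta$. We obtain expected profit at least $\mathrm{play}/(1+4\varepsilon)$ within the capacities $(1+2\delta)u$. This requires that $\varepsilon'$ is a sufficiently small constant and that $\varepsilon'b\ge1/\varepsilon$. The latter can be arranged by scaling the instance before the small tasks are cut into unit pieces.

The rest of this section proves Lemma 8. We may assume $w(T')>0$.

### 2.1 From Profit to Area

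We choose $F$ so that every other task has a profit bounded by its area, for suitable edge lengths.

**LEMMA 9.** *For $h\ge g$ we can compute in polynomial time a set $F\subseteq T'$ and edge lengths $\mu(e)>0$ such that*

- *$d(F\cap T_e)\le4h$ for all $e$,*
- *$\rho(i)\le\mu(P(i))$ for all $i\in T'\setminus F$, and*
- *$\Lambda:=\mu(E)\le2w(F)/h$.*

We apply the lemma with $h:=\delta U/5$, so that $U\Lambda\le10w(F)/\delta$. Let $\beta$ be the largest power of two that is at most $\varepsilon\delta/C$, where $C\ge15$ is a sufficiently large absolute constant. We choose $c$ such that $g\le\beta^{18}U$. It now suffices to find $K$ with
$$d(K\cap T_e)\le d'(T'\cap T_e)+3\beta U\ \text{ for all }e,\qquad \mathbb E[w(S\setminus(F\cup K))]=O(\beta U\Lambda).\tag{2.2}$$
The constants hidden in this section are absolute and do not depend on $C$.

Lay out the edges as consecutive half-open intervals of lengths $\mu(e)$ in $[0,\Lambda)$. Each task $i$ becomes a half-open interval of length $\ell(i):=\mu(P(i))$. Its *scale* is $r(i):=\lfloor\log_2\ell(i)\rfloor$. By Lemma 5,
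$$\mathbb E\Big[\sum_{i\in S}d(i)\ell(i)\Big]\le U\Lambda.\tag{2.3}$$
Hence the selected tasks with $\rho(i)\le\beta2^{r(i)}$ have expected profit at most $\beta U\Lambda$, and we discard them. Let
$$X:=\{i\in T'\setminus F:\rho(i)>\beta2^{r(i)}\}.$$
We write $X_{\ge r}$ for the tasks of $X$ of scale at least $r$. For $Y\subseteq X$, we write $Y[x]$ for the tasks of $Y$ that contain the point $x$.

We *delete* a task $i\in S\cap X$ if it contains a point $x$ with
$$\Delta(X_{\ge r(i)}[x])>3\beta U .$$
All errors here refer to the original selection $S$. Let $K$ consist of the remaining tasks of $S\cap X$. For a point $x$ with $K[x]\neq\emptyset$, let $r$ be the smallest scale in $K[x]$. Then
$$d(K[x])\le d(S\cap X_{\ge r}[x])\le d'(X_{\ge r}[x])+3\beta U .$$
This is the first part of (2.2). It remains to bound the profit of the deleted tasks.

### 2.2 The Error of One Cluster

The *center* of $i\in X$ is the smallest multiple of $2^{r(i)}$ that $i$ contains. A *cluster* is a maximal subset of $X$ whose tasks have the same scale $r$, the same center, and the same value of $\lfloor\rho(i)/(2\beta^22^r)\rfloor$.

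Since $\rho(i)\le\ell(i)<2^{r+1}$, there are at most $1/\beta^2$ clusters for each scale and center. Any two tasks $i,j$ of a cluster satisfy $\rho(j)\ge(1-2\beta)\rho(i)\ge(1-\varepsilon)\rho(i)$. As no task of $X$ is dominated, we have the following property.

> $(\ast)$ For every cluster $Q$ and every $i\in Q$, the tasks of $Q$ contained in $i$ have total demand less than $6U/\varepsilon$.

We call a cluster $Q$ *bad* if $\Delta(Q[x])>\beta^4U/4$ for some point $x$. The next lemma excludes the attack from the introduction. Its bound is proportional to the expected use of the cluster, which will allow us to sum over all scales.

**LEMMA 10.** *A cluster $Q$ is bad with probability $O(\beta)\cdot\mathbb E[d(S\cap Q)]/U$.*

*Proof.* Let $\gamma:=\beta^4/20$ and $m:=\mathbb E[d(S\cap Q)]$. Follow the total selected demand in $Q$ over time. Call a selected task of $Q$ a *checkpoint* if it makes this total reach or pass a new positive multiple of $\gamma U$. The expected number of checkpoints is at most $m/(\gamma U)$. A run of consecutive selected tasks of $Q$ without a checkpoint has demand less than $\gamma U$.

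For $j\in Q$, let $L_j$ be the list of all tasks of $Q$ later than $j$, sorted by their right endpoints. Cut $L_j$ into consecutive chunks with demands in $[\gamma U,2\gamma U]$, where the last chunk may be smaller. Let $Y_{j,p}$ be what remains after removing the first $p$ chunks. These sets do not depend on the run. We perform the following tests:

(a) every prefix of $Q$ has error at most $\gamma U$;

(b) $\Delta(Y_{j,p})\le\gamma U$ for every checkpoint $j$ and every $1\le p\le7/(\varepsilon\gamma)$.

Whether $j$ is a checkpoint is known before any task of $L_j$ is presented. We can therefore condition on this event and apply Lemma 5 to $Y_{j,p}$. The probability that some test fails is at most
$$\frac{gm}{(\gamma U)^2}+\frac m{\gamma U}\cdot\frac7{\varepsilon\gamma}\cdot\frac{gU}{(\gamma U)^2}\le\frac{8\beta^{18}}{\varepsilon\gamma^4}\cdot\frac mU=O(\beta)\cdot\frac mU .$$

Suppose that all tests succeed. We show that $\Delta(Q[x])\le5\gamma U=\beta^4U/4$ for every $x$. If $x$ is at most the center of $Q$, then $Q[x]$ is a prefix of $Q$, and (a) applies.

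Otherwise, let $i$ be the first selected task of $Q[x]$, and let $j$ be the first checkpoint that is not earlier than $i$. If $i$ or $j$ does not exist, then $d(S\cap Q[x])<\gamma U$ and we are done. The selected tasks of $Q$ from $i$ to $j$ have demand at most $2\gamma U$. It thus suffices to show $\Delta(L_j[x])\le3\gamma U$, and we may assume $L_j[x]\ne\emptyset$.

The tasks of $L_j$ that do not contain $x$ form an initial segment of this list. They start no earlier than $i$ and end before $i$ ends. By $(\ast)$, their demand is less than $6U/\varepsilon$. Hence the first task of $L_j[x]$ in the list lies in a chunk with number $p\le6/(\varepsilon\gamma)+1\le7/(\varepsilon\gamma)$. The set $L_j[x]$ consists of a part of this chunk and of $Y_{j,p}$. By (b), its error is at most $2\gamma U+\gamma U$. ∎

### 2.3 Combining the Scales

For a point $x$ and a task $i\in X$, consider the window $[x-\beta^22^{r(i)},\,x+\beta^22^{r(i)}]$. We say that $i$ is *deep at $x$* if it contains this window, and *shallow at $x$* if it meets the window without containing it. A point $x\in[0,\Lambda)$ is *bad* if at least one of the following holds.

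(B1) The selected tasks that are shallow at $x$ have demand more than $\beta U$.

(B2) For some $r$, the set of tasks in $X_{\ge r}$ that are deep at $x$ has error more than $\beta U$.

(B3) For some $r$, the point $x$ is within distance $2^{r+2}$ of the center of a bad cluster of scale $r$.

Let $Z$ be the set of bad points and $|Z|$ its measure. Let $q:=1+2\log_2(1/\beta)$. Then $\beta^22^q=2$ and $q\le1/\beta$.

**LEMMA 11.** *Every point of a deleted task is bad.*

*Proof.* Let $i\in S\cap X$ have scale $r$, and suppose that it contains a point $x$ that is not bad. Let $x'$ be any point of $i$, so that $|x-x'|<2^{r+1}$. We show $\Delta(X_{\ge r}[x'])\le3\beta U$, which means that $i$ is not deleted.

For every scale at least $r+q$, the window around $x$ contains $x'$. Hence $X_{\ge r+q}[x']$ consists of all tasks of $X_{\ge r+q}$ that are deep at $x$, and of some tasks that are shallow at $x$. Since (B1) and (B2) fail, its error is at most $2\beta U$.

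Now consider a scale $r'$ with $r\le r'<r+q$. A task of this scale that contains $x'$ has its center at distance less than $2^{r'+1}$ from $x'$. There are at most four such centers, and they are within distance $2^{r'+2}$ of $x$. Over all these scales, at most $4q/\beta^2\le4/\beta^3$ clusters are involved. None of them is bad, since (B3) fails. Together they contribute an error of at most $\beta U$. ∎

**LEMMA 12.** *We have $\mathbb E[|Z|]=O(\beta\Lambda)$.*

*Proof.* Task $i$ is shallow on a set of measure at most $4\beta^2\ell(i)$. By (2.3) and Markov's inequality, the points satisfying (B1) have expected measure at most $4\beta\Lambda$.

For (B2), fix $x$ and split the tasks that are deep at $x$ into $q$ groups by their scales modulo $q$. Such a task of scale $r$ starts strictly after $x-2^{r+1}$. Such a task of scale at least $r+q$ starts at or before $x-2^{r+1}$. Thus, within a group, larger scales are presented first, and the tasks of scale at least $r$ form a prefix. If (B2) holds, some prefix of some group has error more than $\beta U/q$. By Lemma 5, this has probability at most
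$$q\cdot\frac{gU}{(\beta U/q)^2}\le\beta^{13}.$$

By Lemma 10 and (2.3), the points satisfying (B3) have expected measure at most
$$\sum_Q2^{r(Q)+3}\cdot O(\beta)\,\frac{\mathbb E[d(S\cap Q)]}U=O(\beta\Lambda),$$
where $r(Q)$ is the scale of the cluster $Q$. ∎

Every $i\in X$ satisfies $w(i)\le d(i)\ell(i)$. By Lemma 11, the profit of the deleted tasks is at most
$$\int_Zd(S\cap X[x])\,dx\le U|Z|+\int_0^\Lambda|\Delta(X[x])|\,dx .$$
Lemma 5 gives $\mathbb E[|\Delta(X[x])|]\le\sqrt{gU}\le\beta U$. Together with Lemma 12, this bounds the expected deleted profit by $O(\beta U\Lambda)$. This proves (2.2) and hence Lemma 8.

## 3 The Game as a Linear Program

In this section we prove Theorem 1. We assume $1/\varepsilon\in\mathbb N$ and make two changes that do not affect $\mathcal P$. First, we merge consecutive edges that are used by the same tasks, keeping the smallest capacity, so that $|E|\le2n+1$. Second, we replace each $d(i)$ by $2d(i)$ and each $u(e)$ by $2u(e)+1$. Now every feasible set leaves at least one unit free on every edge.

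The set $\Sigma$ of *levels* consists of $1$ and of all powers of two that lie in $(d(i)/2,\,n\,d(i)]$ for some task $i$. Note that $|\Sigma|=O(n\log n)$, and that the levels up to $\sigma$ sum to less than $2\sigma$. Let $k:=4/\varepsilon+1$. We use the following version of the slack lemmas of [BGK+15, GMWZ17].

**LEMMA 13.** *For all nonnegative profits there are a set $S^*\subseteq T$ with $w(S^*)\ge(1-\varepsilon)\mathrm{opt}$ and levels $\sigma(e)\in\Sigma$ such that, for every edge $e$,*
$$d(S^*\cap T_e)+\sigma(e)\le u(e)\qquad\text{and}\qquad\sum_{i\in S^*\cap T_e}\min\{d(i),\sigma(e)\}\le2k\sigma(e).$$

### 3.1 The Recursive Game and Its Polytope

With $c$ from Lemma 8, define
$$\delta:=\frac1{48k},\quad\eta:=(\varepsilon\delta)^c,\quad\kappa:=\varepsilon\eta\delta,\quad M:=\frac{9k}\kappa,\quad g_\sigma:=\eta\sigma,\quad U_\sigma:=6k\sigma .$$
Then $M=\mathrm{poly}(1/\varepsilon)$ and $\delta U_\sigma=\sigma/8$.

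The game consists of *phases*. A phase has a level $\sigma$, a subpath $I$, and a *memory*, which is a set of selected tasks. The first phase has level $1$, subpath $G$, and empty memory. A phase proceeds in rounds while its unprocessed part $I'$, initially $I$, contains an edge. Each round has four steps.

1. The player either *marks* an edge $e$ of $I'$ or passes. The *gap* is the part of $I'$ strictly to the left of $e$, or all of $I'$ if she passes.
2. If she marked $e$, the tasks with $e\in P(i)\subseteq I'$ are presented in order, and they receive level $\sigma$. Such a task is *small* if $d(i)\le\varepsilon g_\sigma$, and *large* otherwise. A selected large task has $d'(i):=d(i)$. A selected small task is rounded as in Definition 4, with $g=g_\sigma$. Unselected tasks have $d'(i):=0$. Each task with $d'(i)>0$ enters the memory.
3. If the gap contains an edge, she creates a *child phase* on the gap. Its level $\sigma^+$ is the successor of $\sigma$ in $\Sigma$, which must exist. The child inherits the tasks in the memory that use an edge of the gap, except that she may *hide* some of them, of total rounded demand at most $\sigma^+/8$.
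4. The gap and the marked edge are removed from $I'$. Tasks that use no edge of the new $I'$ leave the memory of the current phase.

Child phases are played after their parent ends. A *strategy* may be randomized and may depend on the whole history. It must obey the following rules with probability one.

(R1) After step 2, the tasks in the memory that use the marked edge $e$ have rounded demand at most $u(e)-\sigma/2$.

(R2) Among these tasks, the small ones of level $\sigma$ have rounded demand at most $3k\sigma$.

(R3) The memory never contains more than $M$ tasks.

In every run, each edge is marked exactly once and each task is presented exactly once. The phases whose subpaths contain a given edge form a chain with increasing levels, which ends with the phase that marks the edge.

Let $\mathcal G$ be the set of vectors $(\Pr[i\text{ is selected}])_{i\in T}$ over all strategies. We describe it by the standard LP of a sequential decision process [Man60, MRC90].

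**LEMMA 14.** *The set $\mathcal G$ is the projection of an LP of size $n^{O(M)}$. For fixed $\varepsilon$, we can construct this LP in polynomial time, and from any of its solutions we can simulate a strategy with the same selection probabilities.*

*Proof.* A *state* records $\sigma$, $I'$, the current step, the marked edge, the next task to be presented, and the tasks in the memory with their levels. The level of a remembered task determines its rounded demand. There are $n^{O(M)}$ states, each with at most $|E|+1+2^M$ moves. A state that violates a rule has no moves.

A move generates a random next state, unless it ends the phase. It may also generate the first state of a child phase. These transitions are acyclic. Let $p(v',a',v)$ be the expected number of copies of $v$ generated by move $a'$ in state $v'$, and let $v_0$ be the initial state. The LP has variables $y_{v,a}\ge0$ and $x_i$, with the constraints
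$$\sum_ay_{v,a}=\mathbf 1[v=v_0]+\sum_{v',a'}p(v',a',v)\,y_{v',a'}\quad\text{for all }v,\qquad x_i=\sum_{(v,a)\text{ selects }i}y_{v,a}\quad\text{for all }i .$$

Given a strategy, let $y_{v,a}$ be the expected number of times that move $a$ is made in state $v$. This is a solution. Conversely, given a solution, choose move $a$ in state $v$ with probability proportional to $y_{v,a}$. By induction in topological order, $v$ occurs $\sum_ay_{v,a}$ times in expectation. In particular, states without moves never occur, and task $i$ is selected with probability $x_i$. ∎

The player can imitate the solution of Lemma 13, as in [GMW22a]. She marks each edge $e$ at level $\sigma(e)$. She selects the tasks of $S^*$, except for a small task that arrives when too many earlier ones have been rounded up. Appendix A.3 verifies the rules and proves the following bound.

**LEMMA 15.** *For all nonnegative profits there is a strategy with $\mathrm{play}\ge(1-\varepsilon)^2\mathrm{opt}$.*

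### 3.2 From the LP to a Feasible Set

**LEMMA 16.** *From one run of any strategy, we can compute in polynomial time a feasible set with expected profit at least $\mathrm{play}/(1+4\varepsilon)$.*

*Proof.* Let $e$ be an edge that is marked at level $\sigma$. Consider a task with $d'(i)>0$ that uses $e$. When (R1) is checked at $e$, this task is in the memory, or it was hidden when one of the phases containing $e$ was created. The hidden tasks have rounded demand at most $\sum_{\sigma'\le\sigma}\sigma'/8\le\sigma/4$. Hence
$$d'(T_e)\le u(e)-\sigma/4.\tag{3.1}$$

Consider a phase $\varphi$ with level $\sigma$ and subpath $I$, and condition on the history before it starts. Every task selected in $\varphi$ uses an edge marked in $\varphi$. If such a task uses an edge $f$, then it also uses the nearest edge marked in $\varphi$ on the left or on the right of $f$, where $f$ itself is allowed. By (R2), the small tasks selected in $\varphi$ have rounded demand at most $U_\sigma$ on $f$. Thus $\varphi$ induces a $(g_\sigma,U_\sigma)$-process on the tasks with $P(i)\subseteq I$ and $d(i)\le\varepsilon g_\sigma$. Tasks that are not presented in $\varphi$ count as unselected in this process.

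We treat the phases from the top down. In $\varphi$, we restrict the process to the tasks that are not $(g_\sigma,U_\sigma)$-dominated and do not belong to $F_\psi$ for any proper ancestor $\psi$ of $\varphi$. This restriction is determined when $\varphi$ starts. Lemma 8 then gives sets $F_\varphi$ and $K_\varphi$. Two phases of which neither is an ancestor of the other have disjoint subpaths, so all the sets $F_\varphi$ are pairwise disjoint.

Let $A$ consist of the selected large tasks and all sets $F_\varphi\cup K_\varphi$. Let $R$ consist of the rounded up small tasks that are dominated with respect to the parameters of their own levels. The hypothesis of Lemma 7 holds, since $\sum_{\sigma'\le\sigma}U_{\sigma'}\le2U_\sigma$. Let $A'$ be the resulting set. For an edge $e$ marked at level $\sigma$, Lemmas 7 and 8 and (3.1) give
$$d((A\cup A')\cap T_e)\le d'(T_e)+\sum_{\sigma'\le\sigma}\delta U_{\sigma'}\le d'(T_e)+\sigma/4\le u(e).$$
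So $A\cup A'$ is feasible.

A selected undominated small task that was excluded from the restricted process lies in some $F_\psi$, and hence in $A$. By Lemma 8 and the disjointness of the sets $F_\varphi$, the selected undominated small tasks outside $A$ have expected profit at most
$$\varepsilon\,\mathbb E\Big[\sum_\varphi w(F_\varphi)\Big]\le\varepsilon\,\mathbb E[w(A)].$$
The selected dominated small tasks have expected profit $\mathbb E[\sum_{i\in R}\rho(i)d'(i)]$. Therefore (2.1) holds again. ∎

*Proof of Theorem 1.* Extend the LP of Lemma 14 by variables $z$ with $0\le z\le x/(1-\varepsilon)^2$. Let $\mathcal Q$ be its projection onto $z$. By Lemmas 15 and 16, every $w\ge0$ satisfies
$$\max_{z\in\mathcal P}w^{\top}z\le\max_{z\in\mathcal Q}w^{\top}z\le\frac{1+4\varepsilon}{(1-\varepsilon)^2}\max_{z\in\mathcal P}w^{\top}z .$$
Both polytopes are down-closed in the nonnegative orthant, so they are determined by these maxima. Hence $\mathcal P\subseteq\mathcal Q\subseteq(1+O(\varepsilon))\mathcal P$. To round an LP solution, we simulate its strategy and apply Lemma 16. Rescaling $\varepsilon$ completes the proof. ∎

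## References

[AGLW13] A. Anagnostopoulos, F. Grandoni, S. Leonardi, and A. Wiese. Constant integrality gap LP formulations of unsplittable flow on a path. In *IPCO*, pages 25–36, 2013.

[AGLW14] A. Anagnostopoulos, F. Grandoni, S. Leonardi, and A. Wiese. A mazing 2+ε approximation for unsplittable flow on a path. In *SODA*, pages 26–41, 2014.

[BBF+01] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber. A unified approach to approximating resource allocation and scheduling. *Journal of the ACM*, 48(5), 2001.

[BCES06] N. Bansal, A. Chakrabarti, A. Epstein, and B. Schieber. A quasi-PTAS for unsplittable flow on line graphs. In *STOC*, pages 721–729, 2006.

[BFPS15] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40(3), 2015. arXiv:1204.0957.

[BGK+15] J. Batra, N. Garg, A. Kumar, T. Mömke, and A. Wiese. New approximation schemes for unsplittable flow on a path. In *SODA*, pages 47–58, 2015.

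[Bie08] D. Bienstock. Approximate formulations for 0-1 knapsack sets. *Operations Research Letters*, 36(3), 2008.

[BSW14] P. Bonsma, J. Schulz, and A. Wiese. A constant-factor approximation algorithm for unsplittable flow on paths. *SIAM Journal on Computing*, 43:767–799, 2014.

[BY20] O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. In *PODS*, 2020. arXiv:1906.11327.

[CCGK07] A. Chakrabarti, C. Chekuri, A. Gupta, and A. Kumar. Approximation algorithms for the unsplittable flow problem. *Algorithmica*, 47(1), 2007.

[CMS07] C. Chekuri, M. Mydlarz, and F. B. Shepherd. Multicommodity demand flow in a tree and packing integer programs. *ACM Transactions on Algorithms*, 3, 2007.

[EFRW26] F. Eisenbrand, S. Fiorini, L. Rohwedder, and J. Wei. Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222, 2026.

[GMW22a] F. Grandoni, T. Mömke, and A. Wiese. Unsplittable flow on a path: The game! In *SODA*, 2022.

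[GMW22b] F. Grandoni, T. Mömke, and A. Wiese. A PTAS for unsplittable flow on a path. In *STOC*, 2022.

[GMWZ17] F. Grandoni, T. Mömke, A. Wiese, and H. Zhou. To augment or not to augment: Solving unsplittable flow on a path by creating slack. In *SODA*, pages 2411–2422, 2017.

[GMWZ18] F. Grandoni, T. Mömke, A. Wiese, and H. Zhou. A (5/3+ε)-approximation for unsplittable flow on a path: Placing small tasks into boxes. In *STOC*, pages 607–619, 2018.

[Man60] A. S. Manne. Linear programming and sequential decisions. *Management Science*, 6(3), 1960.

[MRC90] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1), 1990.

[Wie17] A. Wiese. A (1+ε)-approximation for unsplittable flow on a path in fixed-parameter running time. In *ICALP*, pages 67:1–67:13, 2017.

## A Omitted Proofs

### A.1 Proof of Lemma 9

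Let $f$ be an optimal solution of
$$\max\Big\{\sum_{i\in T'}w(i)f_i:\ \sum_{i\in T'\cap T_e}d(i)f_i\le h\text{ for all }e,\ \ 0\le f\le1\Big\}.$$
Let $W>0$ be its value, and let $\mu_0(e)\ge0$ be optimal dual variables for the edge constraints. By duality, $h\mu_0(E)\le W$. By complementary slackness, $f_i<1$ implies $\rho(i)\le\mu_0(P(i))$.

For $j\ge0$, let $T^j$ be the tasks of $T'$ with $2^{-j-1}g<d(i)\le2^{-j}g$. Consider the vectors $z\in[0,1]^{T^j}$ with $z_i=1$ whenever $f_i=1$, and with
$$\sum_{i\in T^j\cap T_e}z_i\le\Big\lceil\sum_{i\in T^j\cap T_e}f_i\Big\rceil\quad\text{for all }e .$$
They form a polytope that contains the restriction of $f$ to $T^j$. It is integral, since interval matrices are totally unimodular. Choose a most profitable vertex for each nonempty $T^j$, and let $F$ be the union of the corresponding sets. Then $w(F)\ge W$, and $F$ contains all tasks with $f_i=1$. Moreover,
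$$d(F\cap T_e)\le\sum_{j\ge0}2^{-j}g\Big(1+\sum_{i\in T^j\cap T_e}f_i\Big)\le2g+2h\le4h .$$
Finally, set $\mu(e):=\mu_0(e)+W/(h|E|)$. ∎

### A.2 Proof of Lemma 13

Let $O$ be an optimal solution. If fewer than $k$ tasks of $O$ use $e$, set $\sigma(e):=1$ and $b(e):=0$. Both inequalities of the lemma then hold at $e$ for every subset of $O$.

Otherwise, let $\sigma(e)$ be the largest power of two $\sigma$ with
$$\sum_{i\in O\cap T_e}\min\{d(i),\sigma\}\ge k\sigma,\tag{A.1}$$
and set $b(e):=\sigma(e)$. Let $d_k$ be the $k$-th largest demand in $O\cap T_e$. Every $\sigma\le d_k$ satisfies (A.1), and (A.1) implies $k\sigma\le(k-1)\sigma+nd_k$. Hence $d_k/2<\sigma(e)\le nd_k$, and so $\sigma(e)\in\Sigma$. Since (A.1) fails for $2\sigma(e)$, the second inequality of the lemma holds for every subset of $O$.

It remains to find $D\subseteq O$ with $w(D)\le\varepsilon w(O)$ that *covers* $b$, meaning that $d(D\cap T_e)\ge b(e)$ for all $e$. Then $S^*:=O\setminus D$ proves the lemma. We use the local ratio algorithm of [BBF+01].

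Start with $A_1:=\emptyset$ and with residual profits equal to $w$. In iteration $t$, let $e_t$ be an edge that maximizes the deficit $b(e)-d(A_t\cap T_e)$, and let $\lambda_t$ be this deficit. Stop if $\lambda_t\le0$. Otherwise, decrease the residual profit of each $i\in(O\setminus A_t)\cap T_{e_t}$ by $y_t\min\{d(i),\lambda_t\}$, where $y_t\ge0$ is maximal such that no residual profit becomes negative. Obtain $A_{t+1}$ by adding one of these tasks whose residual profit is now zero.

We have $\lambda_t\le\sigma(e_t)$ and $d(A_t\cap T_{e_t})<\sigma(e_t)$. Hence (A.1) gives
$$\sum_{i\in(O\setminus A_t)\cap T_{e_t}}\min\{d(i),\lambda_t\}\ge\frac{\lambda_t}{\sigma(e_t)}(k-1)\sigma(e_t)=(k-1)\lambda_t .$$
So each iteration is well defined, and $w(O)\ge(k-1)\sum_ty_t\lambda_t$.

At the end, go through the added tasks in reverse order and drop each task that is not needed to cover $b$. Let $D$ be the result. Fix an iteration $t$, and call an edge $f$ *light* if $\sum_{i\in(D\setminus A_t)\cap T_f}\min\{d(i),\lambda_t\}\le2\lambda_t$.

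When a task $i\in D\setminus A_t$ was examined, all tasks of $D\cup A_t$ were still present, and $i$ was needed on some edge $f\in P(i)$. The other tasks of $(D\setminus A_t)\cap T_f$ therefore have demand less than $b(f)-d(A_t\cap T_f)\le\lambda_t$, so $f$ is light. It follows that every task of $(D\setminus A_t)\cap T_{e_t}$ uses the nearest light edge on the left or on the right of $e_t$, where $e_t$ itself is allowed. All tasks of $D$ have residual profit zero, and so
$$w(D)=\sum_ty_t\sum_{i\in(D\setminus A_t)\cap T_{e_t}}\min\{d(i),\lambda_t\}\le4\sum_ty_t\lambda_t\le\frac{4w(O)}{k-1}=\varepsilon w(O).$$
∎

### A.3 Proof of Lemma 15

Take $S^*$ and $\sigma(\cdot)$ from Lemma 13, and call $\sigma(e)$ the level of $e$. In a phase of level $\sigma$, the player marks exactly the edges of level $\sigma$, and she passes when none is left. By induction, all edges of the subpath of this phase have level at least $\sigma$, and the adjacent edges have smaller levels. In particular, the level needed for a child phase always exists. Task $i$ receives level $\min_{e\in P(i)}\sigma(e)$.

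**Selection.** The player selects all large tasks of $S^*$ and no task outside $S^*$. Let $S_\sigma$ be the small tasks of $S^*$ of level $\sigma$. By Lemma 13, they have demand at most $2k\sigma$ on each edge of level $\sigma$. Each of them uses such an edge, so they have demand at most $4k\sigma$ on every edge.

For $i\in S_\sigma$, let $H_i$ be the earlier tasks of $S_\sigma$ that use the first edge of $P(i)$. They are presented in the same phase as $i$. The player selects $i$ if and only if
$$d'(H_i\cap T_e)\le d(H_i\cap T_e)+\sigma/8\quad\text{for all }e\in P(i).$$
To analyze this test, toss the coins of all tasks of $S_\sigma$ in advance. This gives independent variables $\xi(j)\in\{0,g_\sigma\}$ with mean $d(j)$, and $d'(j)\le\xi(j)$. The sets $H_i\cap T_e$ with $e\in P(i)$ are nested. By Kolmogorov's inequality for the variables $\xi(j)-d(j)$, the test fails with probability at most
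$$\frac{g_\sigma\cdot4k\sigma}{(\sigma/8)^2}=256k\eta\le\varepsilon .$$
The expected profit is therefore at least $(1-\varepsilon)w(S^*)\ge(1-\varepsilon)^2\mathrm{opt}$.

**Rules (R1) and (R2).** Fix an edge $e$ and a level $\sigma$. Consider the last selected task $i\in S_\sigma\cap T_e$, if there is one. All earlier tasks of $S_\sigma\cap T_e$ belong to $H_i$. Since $i$ passed the test and $g_\sigma\le\sigma/8$, we have
$$d'(S_\sigma\cap T_e)\le d(S_\sigma\cap T_e)+\sigma/4.\tag{A.2}$$
For $\sigma=\sigma(e)$ this implies (R2). Summing (A.2) over all $\sigma\le\sigma(e)$ gives
$$d'(T_e)\le d(S^*\cap T_e)+\sigma(e)/2\le u(e)-\sigma(e)/2,$$
which implies (R1).

Small tasks using $e$ have demand at most $\sigma(e)$. Hence the same summation and Lemma 13 give $\sum_{i\in T_e}\min\{d'(i),\sigma(e)\}\le(2k+\frac12)\sigma(e)$. Consequently,
$$\sum_{i\in T_e}\min\{d'(i),\tau\}\le3k\tau\quad\text{for all }\tau\ge\sigma(e).\tag{A.3}$$

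**Hiding.** When the player creates a child of level $\sigma^+$, she hides those of its candidate tasks that have $d'(i)\le\kappa\sigma^+$. Let $\tau:=\delta\sigma^+$. A remembered task of level $\sigma'$ has $d'(i)>\varepsilon\eta\sigma'$. Thus each hidden task has level less than $\tau$, and it also has $d'(i)\le\tau$.

All edges of the gap have level more than $\tau$. Hence each hidden task uses the nearest edge of level less than $\tau$ on the left or on the right of the gap. By (A.3), the hidden tasks have rounded demand at most $6k\tau=\sigma^+/8$, as required.

**Rule (R3).** In a phase of level $\sigma$, every task in the memory has $d'(i)>\kappa\sigma$. A task that entered in the current round uses the marked edge. Every other task in the memory meets $I'$ without being contained in it, so it uses one of the two edges adjacent to $I'$. These at most three edges have levels at most $\sigma$. By (A.3) with $\tau=\sigma$, the memory contains at most $9k/\kappa=M$ tasks. ∎

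## B A Lower Bound on the Size of the LP

In this section we prove Theorem 3. We use two results of Braun, Fiorini, Pokutta, and Steurer [BFPS15, Sections 2.3 and 3].

1. Suppose that the projection of an LP with $s$ inequalities contains points $z_b$ and satisfies inequalities $w_a^{\top}z\le W_a$. Then the matrix $(W_a-w_a^{\top}z_b)_{a,b}$ has nonnegative rank at most $s+1$.
2. Consider a nonnegative matrix indexed by all pairs of subsets $a,b$ of a $\nu$-element set. If its entry is $2$ whenever $a\cap b=\emptyset$, and $1$ whenever $|a\cap b|=1$, then its nonnegative rank is $2^{\Omega(\nu)}$.

We embed such a matrix in UFP. The construction combines the usual digit encoding for subset sum with a gadget modeled on the W[1]-hardness proof of Wiese [Wie17].

**Items.** Let $m\ge2$ be maximal such that $H:=m+\binom m2$ satisfies $\varepsilon\le1/(2H^2+1)$. Then $m=\Theta(\varepsilon^{-1/4})$. Choose any integer $\lambda$ with $N:=2^\lambda\ge2H$. We identify the subsets of $\{1,\dots,\lambda\}$ with the integers $0,\dots,N-1$. We view a subset $b$ of an $m\lambda$-element set as a tuple $(b_1,\dots,b_m)$ of such subsets.

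There is a *single item* $(p,x)$ for all $1\le p\le m$ and $0\le x<N$. There is a *pair item* $(p,q,x,y)$ for all $1\le p<q\le m$ and $0\le x,y<N$. The *kind* of an item is $p$ or $\{p,q\}$, respectively, so there are $H$ kinds.

The *value* of an item is an integer in base $HN+1$. It has one digit for each kind and one digit for each ordered pair $(p,q)$ with $p\ne q$. Its digits are zero, except for the following.

- Every item has $1$ in the digit of its kind.
- The item $(p,x)$ has $x$ in digit $(p,q)$ for all $q\ne p$.
- The item $(p,q,x,y)$ has $N-x$ in digit $(p,q)$ and $N-y$ in digit $(q,p)$.

The values are positive and distinct. Let $B$ be the integer with $1$ in every kind digit and $N$ in every other digit. Adding $H$ values produces no carries. Hence $H$ items have total value $B$ if and only if, for some $b$, they form the set
$$Y_b:=\{(p,b_p):1\le p\le m\}\cup\{(p,q,b_p,b_q):p<q\}.$$

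**The instance.** Number the items so that their values satisfy $v_1>\dots>v_L$, and let $D:=4Hv_1$. The path has vertices $0,\dots,L+1$. Item $j$ has a *left task* from $0$ to $j$ with demand $D+v_j$, and a *right task* from $j$ to $L+1$ with demand $D-v_j$. The first edge has capacity $HD+B$, the last edge has capacity $HD-B$, and all other edges have capacity $HD+Hv_1$. There are $n=2L\le2HN^2\le N^3$ tasks.

Let $S_b$ consist of both tasks of each item in $Y_b$. This set is feasible. Conversely, we have $B\le Hv_1$ and $(H+1)(D-v_1)>HD+Hv_1$, so no edge can carry more than $H$ tasks. A feasible set thus contains at most $H$ left tasks and at most $H$ right tasks.

Suppose that it contains exactly $H$ of each, belonging to the items $j_1<\dots<j_H$ and $j'_1<\dots<j'_H$, respectively. Then $j_t\le j'_t$ for all $t$, since otherwise the edge to the right of vertex $j'_t$ would carry at least $H+1$ tasks. The capacities of the first and last edge now give
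$$B\ge\sum_tv_{j_t}\ge\sum_tv_{j'_t}\ge B .$$
So $j_t=j'_t$ for all $t$, and the values sum to $B$. Hence the feasible sets with $2H$ tasks are exactly the sets $S_b$.

**Profits.** For $a=(a_1,\dots,a_m)$, the profit vector $w_a$ gives profit $H$ to every task, with two exceptions. The left task of $(p,x)$ has profit $H+1$ if $a_p\cap x\ne\emptyset$. The left task of $(p,q,x,y)$ has profit $H-1$ if both $a_p\cap x$ and $a_q\cap y$ are nonempty. If $t$ is the number of indices $p$ with $a_p\cap b_p\ne\emptyset$, then
$$w_a(S_b)=2H^2+t-\binom t2\le2H^2+1 .$$
Every other feasible set has profit at most $(2H-1)H+H=2H^2$.

By the choice of $m$, the inequality $w_a^{\top}z\le2H^2+2$ holds on $(1+\varepsilon)\mathcal P$, and hence on $\mathcal Q$. Its slack at the incidence vector of $S_b$ is $2$ if $a\cap b=\emptyset$, and $1$ if $|a\cap b|=1$. By the two cited results, the LP has $2^{\Omega(m\lambda)}=n^{\Omega(m)}=n^{\Omega(\varepsilon^{-1/4})}$ inequalities. Since $\lambda$ can be arbitrarily large, Theorem 3 follows. ∎
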